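# Learning Root Defects via Parallel Installation Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defective packages in a software repository can be located by trying to install subsets of it. Ben Basat, Goldstein and Segall showed that when all dependencies are known and there are no conflicts, finding $r$ root defects among $n$ packages takes essentially as few sequential attempts as ordinary group testing. In this paper we determine how far that result can be parallelized, in the worst case over repositories. One root defect can be found in $s$ rounds of about $n^{1/s}$ attempts each. We construct repositories in which several root defects are almost quadratically harder: for every $\varepsilon>0$ and every sufficiently large fixed $s$, finding at most $2s$ root defects in $s$ rounds takes $\Omega(n^{(2-\varepsilon)/s})$ attempts, even with randomization. The constant $2$ is optimal, as we give a deterministic algorithm with $O(r^3n^{2/(s+1)}\log^3 n)$ attempts per round. A polynomial gap appears already with two rounds and three root defects, where $\Omega(n^{5/9})$ attempts are necessary.

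## 1 Introduction

A broken package disables every package that depends on it. An administrator may therefore face thousands of failures that have only a few causes. Each experiment that could identify these causes requires building and testing an installation. Many experiments can run side by side, so the time spent depends mainly on how often one must wait for results.

Ben Basat, Goldstein and Segall [4] modeled this task as learning from Boolean feedback. In their first scenario all dependencies are documented, no conflicts exist, and at most $r$ packages are *root defects*. Their algorithm stays within $r-1$ queries of the counting bound for group testing [4, Theorem 2]. Thus dependencies cost a sequential learner almost nothing. The authors point out that non-adaptive queries have the advantage of running in parallel, but their algorithm for this scenario asks one query at a time.

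We ask what is possible in $s$ rounds. Without dependencies, two rounds already give the optimal order of queries [10]. On a dependency path, the structure behind the linear lower bounds of [4], about $n^{1/s}$ queries per round are needed. For a single root defect the path is the worst repository. For several, one might expect either that the path remains the worst case, or that root defects can hide one another so well that they must be found one by one. We show that neither is true.

### 1.1 Contributions

All our results concern known dependencies without conflicts. The lower bounds hold for randomized algorithms on repositories that we construct. The upper bound is deterministic and holds for every repository.

Our main contribution is a lower bound of $\Omega(n^{(2-\varepsilon)/s})$ queries for $s\ge s_0(\varepsilon)$ rounds and $2s$ root defects (Theorem 3). We complement it with an algorithm that makes $O(r^3n^{2/(s+1)}\log^3 n)$ queries per round (Theorem 1). Hence the worst exponent of $n$, over all constant $r$, is $(2+o(1))/s$ as $s\to\infty$. In a wide range of parameters this means that several root defects take asymptotically twice as many rounds as one (Corollary 1).

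We also show that the path is not the worst case for any fixed $s\ge2$. Three root defects can require $\Omega(n^{5/(5s-1)})$ queries (Theorem 2).

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ has base two.

### 2.1 Learning Algorithms

An algorithm with $s$ *rounds* and *width* $t$ submits $s$ batches of at most $t$ queries. Each batch may depend on the answers to earlier batches. As in [4], local computation is free.

A randomized algorithm must be correct with probability at least $2/3$ on every input. To prove a lower bound it suffices to give a random input on which every deterministic algorithm succeeds with probability below $2/3$. We sometimes run an algorithm on modified answers. If these are inconsistent with every input, it continues arbitrarily within its budget.

### 2.2 Group Testing

A *group test* on a set $W$ of items reports whether $W$ contains a defect. Let there be $n\ge2$ items, with distinct names of $L=\lceil\log n\rceil$ bits. We use a standard isolation procedure (see, e.g., [2]).

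**Lemma 1.** *There is a randomized non-adaptive procedure, called a probe of $W$, that makes $2L$ group tests and returns either nothing or a defect of $W$. If $W$ contains a defect, it returns one with probability at least $1/(8(L+1))$.*

*Proof.* Choose $i\in[L+1]$ uniformly and keep each item of $W$ independently with probability $2^{-i}$. For each bit position and bit value, test the kept items that have this value in this position. Exactly one defect was kept if and only if each position has exactly one positive test. In that case the answers spell its name.

If $W$ has $v\ge1$ defects, then some $i\in[L+1]$ satisfies $2v\le2^i<4v$. For this $i$, exactly one defect is kept with probability at least $v2^{-i}(1-v2^{-i})\ge1/8$. ∎

### 2.3 Set Families

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *kernel*. The parts outside the kernel are its *petals*. By the Erdős–Rado lemma [12], any family of more than $w!\,w^w$ sets, each of size at most $w$, contains a sunflower of $w+1$ sets.

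We also need the fact that two large families have members with a small intersection. We prove the required form using Marton's coupling method [14].

**Lemma 2.** *Let $\mu$ be the distribution on subsets of $[N]$ that includes each element independently with probability $1/4$. Any two nonempty families $\mathcal G,\mathcal G'$ have members $S\in\mathcal G$ and $S'\in\mathcal G'$ with*
$$|S\cap S'|\le\tfrac12\ln\frac1{\mu(\mathcal G)\mu(\mathcal G')}.$$

*Proof.* We sample $S$ from $\mu$ conditioned on $\mathcal G$, and $S'$ from $\mu$ conditioned on $\mathcal G'$, one element at a time. Let $p_i$ be the probability that $i\in S$ given $S\cap[i-1]$, and define $p_i'$ likewise. Couple the two decisions so that $i$ enters both sets with probability $\max(0,p_i+p_i'-1)$.

For every $p\in[0,1]$,
$$\max(0,p-\tfrac12)\le(p-\tfrac14)^2\le\tfrac12\,\mathrm{KL}(p\,\|\,\tfrac14),$$
where $\mathrm{KL}$ is the binary relative entropy in nats. The first inequality follows from $(p-\frac34)^2\ge0$, and the second is Pinsker's inequality. By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(p_i\|\frac14)=\ln(1/\mu(\mathcal G))$, and similarly for $\mathcal G'$. Hence $\mathbb E|S\cap S'|$ satisfies the stated bound. ∎

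## 3 Model

### 3.1 Basic Terminology

A *repository* is a set $P$ of $n\ge2$ packages with a known acyclic dependency graph. We write $x\preceq y$ if $y=x$ or $y$ depends on $x$, possibly indirectly. For $W\subseteq P$, the set ${\downarrow}W$ consists of $W$ and its prerequisites, and ${\uparrow}W$ consists of $W$ and its dependents. A set is *closed* if $W={\downarrow}W$.

An unknown set $R$ of at most $r$ pairwise incomparable packages forms the *root defects*, and $D={\uparrow}R$ is the set of *defects*. A query is an *installation* $I\subseteq P$. It succeeds if and only if it is closed and misses $D$. We may assume that only closed installations are queried. Installing ${\downarrow}W$ performs a group test on $W$.

Our lower bounds use *set repositories*. Here the packages are subsets of a ground set $\Omega$, equal sets are the same package, and each package depends on all packages that strictly contain it. This gives a rule that we use repeatedly:

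> If a closed installation includes a package that is a subset of a package $X$, then it includes $X$.

We specify an input by *breaking* some packages. The defects are the packages contained in a broken one, and the root defects are the inclusion-maximal broken ones. A closed installation fails exactly when it includes a broken package. To reach exactly $n$ packages, we add isolated working ones.

| Symbol | Meaning |
|---|---|
| $n,\ r$ | Number of packages; bound on the number of root defects |
| $s,\ t$ | Number of rounds; width |
| $R,\ D$ | Root defects; all defects |
| ${\downarrow}W,\ {\uparrow}W$ | $W$ with its prerequisites; $W$ with its dependents |
| $T_s(n,r)$ | Optimal width, defined below |

*Table 1. List of symbols.*

### 3.2 Learning Objective

The goal is to output $D$. In this scenario that is equivalent to both problems of [4], Full Learning and Maximal Sub-repository. Let $T_s(n,r)$ be the least $t$ such that every repository of $n$ packages has a randomized $s$-round algorithm of width $t$ for inputs with at most $r$ root defects.

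**Observation 1.** *For fixed $s$, we have $T_s(n,1)=\Theta(n^{1/s})$.*

Indeed, order the packages so that prerequisites come first. Prefixes are closed, so a $(t+1)$-ary search works whenever $(t+1)^s\ge n+1$. On a path every closed set is a prefix. There are then at most $(t+1)^s$ transcripts for $n+1$ inputs, so $(t+1)^s\ge\frac23(n+1)$ is necessary.

## 4 Learning in Few Rounds

We begin with the algorithm, which shows how strong a lower bound can be. Intuitively, a round need not locate a root defect exactly. It is enough to find a defect that has nearly the same dependents.

**Lemma 3.** *Suppose that a known closed set $P'$ contains at most $B$ defects, where $B\ge1$, and let $m\ge1$ be an integer. One deterministic round of $O(m^2r\log^3n)$ queries finds a set $D'\subseteq D$ such that $P'\setminus{\uparrow}D'$ contains at most $(r+1)B/m$ defects.*

*Proof.* For $x\in P'$ let $\mathrm{wt}(x)=|{\uparrow}x\cap P'|$, and define the layers
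$$P'_j=\{x\in P':(j-1)B/m<\mathrm{wt}(x)\le jB/m\},\qquad j\in[m].$$
Every defect of $P'$ lies in a layer. For a defect $y\in P'$, let $j(y)$ be the largest index of a layer that meets $D\cap{\downarrow}y$. A *witness* for $y$ is a defect in $P'_{j(y)}\cap{\downarrow}y$.

Let $z$ be a witness for $y$, and let $\rho\preceq z$ be a root defect. Then $\rho\preceq y$ and $\mathrm{wt}(\rho)\ge\mathrm{wt}(z)$, so $\rho$ is in layer $j(y)$ too. Thus
$$|({\uparrow}\rho\setminus{\uparrow}z)\cap P'|=\mathrm{wt}(\rho)-\mathrm{wt}(z)<B/m.\tag{1}$$

A *trial* puts each package of $P'$ in a set $V$ independently with probability $1/(2B)$, chooses $j\in[m]$ uniformly, and probes $P'_j\cap{\downarrow}V$. Consider any $E\subseteq D\cap P'$ with $|E|>B/m$. With probability at least $1/(4m)$, we have $V\cap D=\{y\}$ for some $y\in E$. In that case $D\cap{\downarrow}V=D\cap{\downarrow}y$. By Lemma 1, the trial returns a witness for a member of $E$ with probability at least $1/(32m^2(L+1))$.

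There are at most $(2n+1)^r$ pairs $R'\subseteq R$ with $|R|\le r$. By a union bound, some fixed list of $O(m^2r\log^2n)$ trials has the following property for all pairs with $|{\uparrow}R\cap P'|\le B$. If
$$E(R')=({\uparrow}R\setminus{\uparrow}R')\cap P'$$
has more than $B/m$ elements, then some trial returns a witness for one of them. We run this list and let $D'$ be the set of returned defects.

Now let $R'$ consist of the root defects $\rho$ with $|({\uparrow}\rho\setminus{\uparrow}D')\cap P'|<B/m$. By (1), every $y$ that has a witness in $D'$ belongs to ${\uparrow}R'$. Hence $|E(R')|\le B/m$. At most $rB/m$ further defects of $P'\setminus{\uparrow}D'$ lie in ${\uparrow}R'$. ∎

**Theorem 1.** *For all $r,s\ge1$, every repository has a deterministic $s$-round algorithm of width $O(r^3n^{2/(s+1)}\log^3n)$.*

*Proof.* Let $g=n^{1/(s+1)}$ and $m=\lceil(r+1)g\rceil$. Start with $P'=P$ and $B=n$. In each of the first $s-1$ rounds apply Lemma 3, replace $P'$ by the closed set $P'\setminus{\uparrow}D'$, and divide $B$ by $g$. Only defects are removed, and at the end $B=g^2$.

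Sample $V\subseteq P'$ at rate $1/(2B)$. For a given working package $x$, the set $V$ contains $x$ and no defect with probability at least $1/(4B)$. There are at most $n(n+1)^r$ pairs $(x,R)$. So some fixed list of $O(Br\log n)$ sets contains such a $V$ for every relevant pair. The last round tests these sets, and the union of those that pass is $P\setminus D$. ∎

## 5 Learning with Three Root Defects

Lemma 3 spends about $m^2$ queries to gain a factor of about $m$. One factor $m$ pays for guessing $y$, and the other for guessing the layer. We now show that on some repositories the loss relative to a path is unavoidable. This small construction also introduces the ideas of our main result.

Let $q$ be a prime and let $A$ be the point set of a projective plane of order $q$. Number the points of each line $0,\dots,q$. A *state* is a pair $\sigma=(\ell,F)$, where $\ell$ is a line and
$$F(z)=\alpha z^2+\beta z+\gamma,\qquad(\alpha,\beta,\gamma)\in[q]\times[q^2]\times[q^3].$$
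For $a\in\ell$, let $f_\sigma(a)\in[3q^3]$ be the value of $F$ at the number of $a$. In $Y=[3q^3]\times A$ define
$$\Gamma(\sigma)=\{(f_\sigma(a),a):a\in\ell\},\qquad\mathrm{Up}(\sigma)=\{(v,a)\in Y:a\in\ell,\ v\ge f_\sigma(a)\}.$$

Fix $s\ge2$, and let $h=q^{5s-6}$ and $\Omega=Y\times[h]$. The set repository has three kinds of packages:

- $X(\sigma)=(Y\setminus\Gamma(\sigma))\times[h]$, for every state $\sigma$.
- $X(\sigma,a)=(\mathrm{Up}(\sigma)\setminus\{(f_\sigma(a),a)\})\times[h]$, for every state $\sigma=(\ell,F)$ and $a\in\ell$.
- $C(y,i)=\{y\}\times[i]$, for $y\in Y$ and $i\in[h]$.

There are $O(q^9+q^5h)=O(q^{5s-1})$ packages. Choose $\sigma=(\ell,F)$, $a^*\in\ell$ and $i^*\in[h]$ uniformly, and let $y^*=(f_\sigma(a^*),a^*)$. We break $X(\sigma)$, $X(\sigma,a^*)$ and $C(y^*,i^*)$. Then $C(y^*,i)$ is defective exactly when $i\le i^*$.

The next lemma will show that a first-round query rarely reveals anything beyond $\sigma$.

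**Lemma 4.** *Fix a closed installation $I$. Let $\mathcal A$ be the set of states $\sigma$ such that $I$ includes a subset of $\mathrm{Up}(\sigma)\times[h]$ but does not include $X(\sigma)$. Then*
$$\Pr[\sigma\in\mathcal A\text{ and }X(\sigma,a^*)\notin I]\le4q^{-5}.$$

*Proof.* If $\sigma,\sigma'\in\mathcal A$, then $\mathrm{Up}(\sigma')$ meets $\Gamma(\sigma)$. Otherwise $I$ would include a subset of $X(\sigma)$, and hence $X(\sigma)$ itself. So $f_{\sigma'}(a)\le f_\sigma(a)$ at some common point $a$ of the two lines. Applying this in both orders gives two facts:

- Two states of $\mathcal A$ on the same line do not differ by a nonzero constant.
- Two states of $\mathcal A$ on different lines agree at the point where the lines meet.

We distinguish three cases according to the lines that occur in $\mathcal A$.

*At most one line occurs.* Then $(\alpha,\beta)$ determines $\gamma$, so $\Pr[\sigma\in\mathcal A]\le q^{-2}\cdot q^{-3}$.

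*At least two lines occur, and they have no common point.* Each of them meets the others in at least two points, at which its values are prescribed. On each line $\alpha$ therefore determines $(\beta,\gamma)$, and $\Pr[\sigma\in\mathcal A]\le q^{-5}$.

*At least two lines occur, and all pass through a point $a$.* A random line contains $a$ with probability at most $1/q$, and the value at $a$ is prescribed. Hence
$$\Pr[\sigma\in\mathcal A,\ a^*=a]\le q^{-1}\cdot q^{-3}\cdot q^{-1}.$$

Fix a line $\ell\ni a$ and let $z_0$ be the number of $a$ on it. The derivative of $F$ at $z_0$ lies in $[3q^2]$. States of $\mathcal A$ on $\ell$ with the same derivative differ by integer multiples of $(z-z_0)^2$. So for all but $3q^2$ of these states $\sigma=(\ell,F)$, the set $\mathcal A$ also contains $\sigma'=(\ell,F+j(z-z_0)^2)$ for some $j\ge1$. If $a^*\ne a$, then $\mathrm{Up}(\sigma')\times[h]\subseteq X(\sigma,a^*)$, and so $X(\sigma,a^*)\in I$. The excepted states have total probability at most $q^{-1}\cdot3q^2/q^6=3q^{-5}$. ∎

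**Theorem 2.** *For every fixed $s\ge2$, we have $T_s(n,3)=\Omega(n^{5/(5s-1)})$.*

*Proof.* Consider a deterministic algorithm of width $t\le q^5/20$. Modify its first round by answering "fail" exactly when $I$ includes $X(\sigma)$ or a subset of $\mathrm{Up}(\sigma)\times[h]$. The other two broken packages are subsets of $\mathrm{Up}(\sigma)\times[h]$. Thus a modified answer is wrong only in the event of Lemma 4, and the run changes with probability at most $1/5$.

In the modified run, the second-round queries depend only on $\sigma$. Suppose that such a query includes packages $C(y,\cdot)$ for two different $y\in\Gamma(\sigma)$. One of these packages is a subset of $X(\sigma,a^*)$, so the query fails regardless of $i^*$. Consequently, for each second-round query there is at most one value of $a^*$ for which its answer depends on $i^*$. The number $t'$ of second-round answers that depend on $i^*$ therefore has expectation at most $t/q$.

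For fixed $\sigma$ and $a^*$, every answer is either constant or compares $i^*$ with a threshold. There are thus at most $(t'+1)(t+1)^{s-2}$ transcripts, and each yields a correct output for at most one $i^*$. The original algorithm succeeds with probability at most
$$\frac15+\frac{(1+q^4/20)\,q^{5(s-2)}}{q^{5s-6}}=\frac15+\frac1{q^4}+\frac1{20}<\frac23.$$
By Bertrand's postulate, we can take $q=\Theta(n^{1/(5s-1)})$. ∎

## 6 Learning with Many Root Defects

We now nest the previous idea, so that each state hides the next one for a round. The construction has a parameter $H$. A round will multiply the size of the repository by about $H$, while a query will see past the current state with probability only about $H^{-2}$.

Two changes are needed. The lines of a projective plane are too sparse, so we replace them by a much denser family of sets. We also replace the parabolas by polynomials in many variables, whose range is close to $H$.

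Throughout this section $k\ge4$ is a fixed integer, and $q$ is a power of two that is sufficiently large in terms of $k$. Constants in $O(\cdot)$ depend only on $k$. Let
$$H=q^{k^2},\qquad w=k(k^2+2),$$
and let $A$ be the set of strings over $[Hq]$ of length between $1$ and $k$. Note that $|A|\le q^w$ and $H^2\le q^w$.

### 6.1 Dense Sets with Small Cores

**Lemma 5.** *There is a random set $Z\subseteq A$, taking $q^{O(1)}$ values, with the following properties.*

1. *$\Pr[a\in Z]\ge q^{-3}$ for every $a\in A$.*
2. *Every family $\Lambda$ with $\Pr[Z\in\Lambda]\ge q^{-w}$ can be assigned a core $J(\Lambda)\subseteq A$ of size at most $w$ so that the following holds. Any two such families $\Lambda,\Lambda'$, possibly equal, have members $Z\in\Lambda$ and $Z'\in\Lambda'$ with $Z\cap Z'\subseteq J(\Lambda)\cap J(\Lambda')$.*

*Proof.* We intersect two random sets. The first will let us reduce $Z\cap Z'$ to at most $q$ elements, and the second will remove those outside the cores.

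Choose a constant $\eta\in(0,1/4]$ with $(3ew^2/\eta)^{2\eta}\le2$. Let $\Delta=\lceil\eta\log q\rceil\le2\eta\log q$ and $N=\lceil2^{w/\eta}\rceil\Delta$. Since $\binom N\Delta\ge(N/\Delta)^\Delta\ge q^w$, we can give the elements $a\in A$ distinct labels $\lambda(a)\subseteq[N]$ of size $\Delta$.

Draw $S\subseteq[N]$ from the distribution $\mu$ of Lemma 2. Independently, draw a function $\varphi:A\to\mathbb F_q^2$ with uniform, $(w+1)$-wise independent values. To do so, embed $A$ in $\mathbb F_{q^w}$, evaluate a random polynomial of degree at most $w$, and apply a fixed linear map onto $\mathbb F_q^2$. Set
$$Z=Z(S,\varphi)=\{a\in A:\lambda(a)\subseteq S,\ \varphi(a)=0\}.$$
There are at most $2^Nq^{w(w+1)}=q^{O(1)}$ outcomes, and $\Pr[a\in Z]=4^{-\Delta}q^{-2}\ge q^{-3}$.

Now fix $\Lambda$. Call $S$ *good* if $\Pr_\varphi[Z(S,\varphi)\in\Lambda]\ge q^{-w}/2$. The good sets have measure at least $q^{-w}/2$.

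For a good $S$, condition $\varphi$ on $Z(S,\varphi)\in\Lambda$. Call $J\subseteq A$ *popular* if $\varphi$ vanishes on $J$ with conditional probability at least $q^{-|J|}$. The empty set is popular. No set of size $w+1$ is popular, because $2q^w\cdot q^{-2(w+1)}<q^{-(w+1)}$. Let $J_S$ be a largest popular set among those of size at most $w$.

For $a\notin J_S$, the set $J_S\cup\{a\}$ is not popular. So if we also condition on $\varphi$ vanishing on $J_S$, then $\varphi(a)=0$ has probability less than $1/q$. A union bound gives:

> $(*)$ For every $A'\subseteq A$ with $|A'|\le q$, some $\varphi$ satisfies $Z(S,\varphi)\in\Lambda$ and has no zero in $A'\setminus J_S$.

The set $J_S$ takes at most $(q^w+1)^w$ values. Hence, for some $J$, the good sets $S$ with $J_S=J$ form a family $\mathcal G(\Lambda)$ of measure at least $q^{-3w^2}$. We define $J(\Lambda)=J$.

Given $\Lambda$ and $\Lambda'$, Lemma 2 provides $S\in\mathcal G(\Lambda)$ and $S'\in\mathcal G(\Lambda')$ with $|S\cap S'|\le3w^2\log q$. The set $A'=\{a:\lambda(a)\subseteq S\cap S'\}$ then satisfies
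$$|A'|\le\Big(\frac{3ew^2\log q}{\Delta}\Big)^{\Delta}\le(3ew^2/\eta)^{2\eta\log q}\le q.$$
Choose $\varphi$ and $\varphi'$ by $(*)$. Every element of $Z(S,\varphi)\cap Z(S',\varphi')$ lies in $A'$ and is a zero of both functions. It therefore lies in both cores. ∎

### 6.2 Coherent Sets of States

Identify $A$ with a subset of the grid $[g]^{4w^2}$, where $g=\lceil q^{1/(4w)}\rceil$. Let $M=O(1)$ be the number of monomials of total degree at most $2w$ in $4w^2$ variables. Let $\mathcal F$ consist of the $H^M$ formal polynomials that give each of these monomials a coefficient in $[H]$. Since $g^{2w}=O(\sqrt q)$, their values on $A$ lie in $[Hq]$.

For $J\subseteq A$ with $|J|\le w$, put
$$v_J(x)=\prod_{a\in J}\|x-a\|_2^2.$$
This is a nonzero polynomial of degree at most $2w$, with integer coefficients of absolute value $O(g^{2w})\le q$. It vanishes on $J$ and is positive on $A\setminus J$.

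A *state* is now a pair $\sigma=(Z,F)$, where $Z$ is a value of the random set of Lemma 5 and $F\in\mathcal F$. In a *random state*, $Z$ is drawn as in that lemma and $F$ is uniform and independent of $Z$. We put $f_\sigma(a)=F(a)$ for $a\in Z$, and $f_\sigma(a)=\infty$ otherwise.

**Definition 1.** A family of partial functions on $A$ is *coherent* if for every ordered pair $\pi,\pi'$ of its members, possibly equal, some $a$ in both domains satisfies $\pi'(a)\le\pi(a)$. A set of states $(Z,F)$ is coherent if the restrictions $F|_Z$ are. A *lift* of $(Z,F)$ along $J$, where $|J|\le w$, is a state $(Z,F+jv_J)$ with an integer $j\ge1$.

The next lemma is the source of the exponent $2$.

**Lemma 6.** *Let $\mathcal A$ be a coherent set of states, and let $\mathcal A_0$ consist of its members that have no lift in $\mathcal A$. A random state satisfies*
$$\Pr[\sigma\in\mathcal A]\le1/H\qquad\text{and}\qquad\Pr[\sigma\in\mathcal A_0]=O(q/H^2).$$

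*Proof.* Two distinct states of $\mathcal A$ cannot differ only in the constant coefficient. This proves the first bound.

For the second, let $\Lambda_F=\{Z:(Z,F)\in\mathcal A_0\}$, and call $F$ *heavy* if $\Pr[Z\in\Lambda_F]\ge H^{-2}$. The other polynomials contribute at most $H^{-2}$ to the probability.

A *pattern* is a partial function from $A$ to $[Hq]$ whose domain has size at most $w$. Each heavy $F$ gives a pattern $F|_{J(\Lambda_F)}$. These patterns are coherent. Indeed, for heavy $F,F'$, Lemma 5 gives states $(Z,F),(Z',F')\in\mathcal A_0$ with $Z\cap Z'$ inside both cores, and some $a\in Z\cap Z'$ has $F'(a)\le F(a)$. Extend these patterns to a maximal coherent family $\Pi$ of patterns. Call a member of $\Pi$ *minimal* if none of its proper restrictions is in $\Pi$.

We claim that a function $G:A\to\mathbb Z$ extends at most $w!\,w^w$ minimal patterns. Otherwise the domains of $w+1$ of them form a sunflower, with some kernel $J_0$. The domain of any $\pi\in\Pi$ misses one of the petals, so it meets the corresponding domain only inside $J_0$. Hence $\pi$ and $G|_{J_0}$ satisfy the coherence condition in both orders. In particular $J_0\neq\emptyset$, so $G|_{J_0}$ also satisfies the condition with itself. By maximality, $G|_{J_0}\in\Pi$. But this is a proper restriction of one of the $w+1$ minimal patterns, which proves the claim.

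For each heavy $F$, fix a minimal pattern $\pi_F$ that $F$ extends, and let $J_F$ be its domain. Fix $Z$, and consider the map
$$(F,i,j)\longmapsto G=F+i+jv_{J_F},$$
where $F$ is heavy, $Z\in\Lambda_F$, and $i,j$ are integers with $0\le i<H$ and $0\le j<H/q$. The coefficients of $G$ lie in $(-H,3H]$, so there are at most $(4H)^M$ images. We bound the number of preimages of one $G$ in three steps.

1. The function $G-i$ extends $\pi_F\in\Pi$. If $G-i'$ also extends a member of $\Pi$, coherence gives both $i\le i'$ and $i'\le i$. So $i$ is determined.
2. By the claim, there are at most $w!\,w^w$ choices for $\pi_F$, and hence for $J_F$.
3. Given $i$ and $J_F$, two values of $j$ would give two states of $\mathcal A_0$, one a lift of the other. So $j$ and $F$ are determined.

Thus at most $w!\,w^w(4H)^M\cdot q/H^2$ heavy polynomials have $Z\in\Lambda_F$. Dividing by $|\mathcal F|=H^M$ and averaging over $Z$ completes the proof. ∎

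### 6.3 Nesting the States

Let $Y=[Hq]^{k+1}$. A *key* is a sequence $(\sigma_1,\dots,\sigma_{k+1})$ of $k$ states followed by a number $\sigma_{k+1}\in[Hq]$. In a *random key* the entries are independent, the states are random, and the number is uniform. We let $f_{\sigma_{k+1}}$ map the empty string to $\sigma_{k+1}$.

For $y\in Y$ write $y_{>j}=(y_{j+1},\dots,y_{k+1})$. We say that $y$ is *on* $\sigma_j$ if $y_j=f_{\sigma_j}(y_{>j})$, and *above* $\sigma_j$ if $y_j>f_{\sigma_j}(y_{>j})$. Both notions depend only on the suffix $(y_j,\dots,y_{k+1})$, and we apply them to such suffixes as well.

Given a prefix $\tau=(\sigma_1,\dots,\sigma_j)$ of a key, the *exit* of $y$ is the least $i\le j$ such that $y$ is not on $\sigma_i$, if there is one. Define
$$\begin{aligned}\mathrm{Up}(\tau)&=\{y:\ y\text{ has no exit, or has exit }i\text{ and is above }\sigma_i\},\\X(\tau)&=\{y:\ y\text{ has exit }j\text{, or has exit }i<j\text{ and is above }\sigma_i\}.\end{aligned}$$

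**Lemma 7.** *Let $j\in[k]$, let $\tau$ be a prefix of length $j-1$, and let $\sigma=(Z,F)$ and $\sigma'=(Z',F')$ be states.*

1. *If a prefix $\tau'$ properly extends $\tau\sigma$, then $X(\tau')\subseteq\mathrm{Up}(\tau\sigma)$.*
2. *If $F'(a)>F(a)$ for all $a\in Z\cap Z'$, then $\mathrm{Up}(\tau\sigma')\subseteq X(\tau\sigma)$.*
3. *If $\sigma'$ is a lift of $\sigma$ along $J$, and no string of length $k+1-j$ in $J$ is on $\sigma_{j+1}$, then $\mathrm{Up}(\tau\sigma')\subseteq X(\tau\sigma\sigma_{j+1})$.*

*Proof.* A point of $X(\tau')$ either exits after level $j$ or is above the state at its exit. This gives part 1.

For the other parts, take $y\in\mathrm{Up}(\tau\sigma')$. If $y$ exits before level $j$, then it is above the state there and belongs to both right-hand sides. Otherwise let $a=y_{>j}$. Then $a\in Z'$ and $y_j\ge F'(a)$.

In part 2, this means that $y$ is not on $\sigma$, so it has exit $j$ for $\tau\sigma$. In part 3, we have $y_j\ge F'(a)\ge F(a)$. If $y_j>F(a)$, then $y$ has exit $j$ and is above $\sigma$. If $y_j=F(a)$, then $v_J(a)=0$, so $a\in J$ and $y$ has exit $j+1$. ∎

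Call a key *valid* if some $y\in Y$ has no exit. This $y$, the *survivor*, is unique, since its coordinates are determined from last to first. Expose the entries of a random key in the same order. At each of the $k$ states, the suffix built so far lies in that state's set $Z$ with probability at least $q^{-3}$. Hence
$$\Pr[\text{a random key is valid}]\ge q^{-3k}.\tag{2}$$
For a valid key, the union of the sets $X(\sigma_1,\dots,\sigma_j)$ over $j\in[k+1]$ is $Y$ without the survivor.

**The repository.** Let $b\ge1$ and $\Omega=Y^b$. For $i\in[b]$, $p\in Y^{i-1}$ and $W\subseteq Y$, write
$$p\cdot W=\{p\}\times W\times Y^{b-i}.$$
The packages are the singletons of $\Omega$ and all sets $p\cdot X(\tau)$, where $\tau$ is a nonempty prefix of a key. There are $q^{O(1)}$ keys, so there are at most $q^{O(1)}|Y|^b$ packages.

**The input.** Draw $b$ independent random keys, each conditioned on being valid. Let $y^1,\dots,y^b$ be their survivors, and let $p_i=(y^1,\dots,y^{i-1})$. For $i\in[b]$ and $j\in[k+1]$, break the package $p_i\cdot X(\tau)$, where $\tau$ is the length-$j$ prefix of the $i$th key. We call it the package of *stage* $(i,j)$, and order the stages lexicographically. There are at most $(k+1)b$ root defects, and $\{(y^1,\dots,y^b)\}$ is the only working singleton.

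### 6.4 Revealing One State per Round

We first bound the probability that one query sees past the current state.

**Lemma 8.** *Fix a closed installation $I$, a tuple $p\in Y^{i-1}$ with $i\in[b]$, and a prefix $\tau$ of length $j-1$ with $j\in[k]$. Let $\mathcal A$ be the set of states $\sigma$ such that $I$ includes a subset of $p\cdot\mathrm{Up}(\tau\sigma)$ but does not include $p\cdot X(\tau\sigma)$. Say that $I$ leaks if*
$$\sigma_j\in\mathcal A\quad\text{and}\quad p\cdot X(\tau\sigma_j\sigma_{j+1})\notin I.$$
*If $\sigma_j$ and $\sigma_{j+1}$ are drawn as in an unconditioned random key, then $I$ leaks with probability $O(q/H^2)$.*

*Proof.* By part 2 of Lemma 7 and the closedness of $I$, the set $\mathcal A$ is coherent. By Lemma 6, its members without a lift in $\mathcal A$ have total probability $O(q/H^2)$, and its other members have total probability at most $1/H$.

Suppose that $\sigma_j$ is one of the latter, and fix a lift of it in $\mathcal A$, along some $J$. By part 3 of Lemma 7, a leak requires a string of $J$ to be on $\sigma_{j+1}$. For a fixed string this has probability at most $1/H$, because the constant coefficient is uniform when $j<k$, and $\sigma_{k+1}$ is uniform when $j=k$. These states thus contribute at most $(1/H)(w/H)$. ∎

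**Theorem 3.** *For every $\varepsilon>0$ there are $s_0$ and $\delta>0$ such that, for all $s\ge s_0$ and $n\ge2$,*
$$s\cdot T_s(n,2s)\ \ge\ \delta\,n^{(2-\varepsilon)/s}.$$

*Proof.* Choose $k\ge4$ with $8/(k+2)\le\varepsilon$. Assume $s\ge k$, and use the above repository and input with $b=\lceil s/k\rceil$. Consider a deterministic $s$-round algorithm of width $t$, where
$$st\le q^{2k^2-4k}.\tag{3}$$
Add empty rounds so that there are $kb\le2s$ rounds, and label them lexicographically by the pairs $(i,j)\in[b]\times[k]$.

*Modified answers.* In round $(i,j)$, let $\sigma_1,\dots,\sigma_{k+1}$ denote the $i$th key. We answer "fail" exactly when the installation includes a broken package of stage at most $(i,j)$, or includes a subset of $p_i\cdot\mathrm{Up}(\sigma_1,\dots,\sigma_j)$.

Every broken package of a later stage is a subset of $p_i\cdot\mathrm{Up}(\sigma_1,\dots,\sigma_j)$. For the $i$th key this is part 1 of Lemma 7. For later keys it holds because $y^i$ has no exit. So a modified "success" is always correct. If a modified "fail" is incorrect, then the installation includes a subset of $p_i\cdot\mathrm{Up}(\sigma_1,\dots,\sigma_j)$ and no broken package. In that case it leaks, with $p=p_i$ and $\tau=(\sigma_1,\dots,\sigma_{j-1})$.

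*The modification is rarely noticed.* Run the algorithm on the modified answers and fix the first $i-1$ keys. The queries of round $(i,j)$ are then a function of $\sigma_1,\dots,\sigma_{j-1}$. This function is defined whether or not the $i$th key is valid. For an unconditioned $i$th key, Lemma 8 shows that each of these queries leaks with probability $O(q/H^2)$. By (2), conditioning on validity multiplies this probability by at most $q^{3k}$. Summing over all queries and using (3), the modified run differs from the true run with probability
$$O\big(st\,q^{3k+1}/H^2\big)=O(q^{1-k}).$$

*The modified run rarely succeeds.* Its output is a function of the first $b-1$ keys and the $k$ states of the last key. A correct output identifies the only working singleton, and hence the final entry of the last key. For an unconditioned last key this entry is guessed with probability at most $1/(Hq)$. By (2), the success probability is at most $q^{3k}/(Hq)\le q^{-k}$.

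It follows that for all $q\ge q_0(k)$, an algorithm satisfying (3) succeeds with probability below $2/3$.

*Choosing $q$.* We have $|Y|=q^{(k^2+1)(k+1)}$ and $(k^2+1)(k+1)/k<k^2+2k$. Hence, for all $s\ge s_0(k)$, the number of packages is at most
$$q^{O(1)}|Y|^{s/k+1}\le q^{(k^2+2k)s},$$
and the number of root defects is at most $(k+1)b\le2s$.

Let $q$ be the largest power of two with $q^{(k^2+2k)s}\le n$. If $q\ge q_0$, then
$$s\cdot T_s(n,2s)>q^{2k^2-4k}\ge2^{-2k^2}\,n^{\frac{2k-4}{(k+2)s}}\ge2^{-2k^2}\,n^{(2-\varepsilon)/s}.$$
If $q<q_0$, then $n^{1/s}$ is bounded in terms of $k$. Since $T_s(n,2s)\ge1$, the theorem then holds for a small enough $\delta$. ∎

Combining the bounds, we obtain the asymptotic price of having several root defects.

**Corollary 1.**

1. *Let $\theta_s=\sup_r\limsup_{n\to\infty}\log T_s(n,r)/\log n$. Then $\frac5{5s-1}\le\theta_s\le\frac2{s+1}$ for $s\ge2$, and $\lim_{s\to\infty}s\,\theta_s=2$.*
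2. *Suppose that $(\log n)^{\omega(1)}\le t\le n^{o(1)}$ and $4\log n/\log t\le r\le t^{o(1)}$. The optimal worst-case number of rounds at width $t$ is $(2+o(1))\log n/\log t$. For a single root defect it is $(1+o(1))\log n/\log t$.*

*Proof.* Part 1 follows directly from Theorems 1–3.

For part 2, fix $\varepsilon\in(0,1)$. With $s=\lceil(2+\varepsilon)\log n/\log t\rceil$, Theorem 1 needs width $t^{2/(2+\varepsilon)+o(1)}\le t$.

With $s=\lfloor(2-2\varepsilon)\log n/\log t\rfloor$, we have $s\to\infty$, $2s\le r$ and $s=t^{o(1)}$. Theorem 3 then gives $T_s(n,r)\ge t^{1+\varepsilon/2-o(1)}>t$. The statement for one root defect follows from the two inequalities proving Observation 1. ∎

## 7 Related Work

The model and the sequential algorithm are due to Ben Basat, Goldstein and Segall [4]. They also give non-adaptive algorithms based on cover-free families. Those algorithms assume a bound on the total number of defects, which can be $n$ even when there is one root defect. For items without dependencies, De Bonis, Gąsieniec and Vaccaro [10] attain the optimal order of tests in two stages. Damaschke [9] studies rounds in general combinatorial search. Assadi, Chakrabarty and Khanna [2] prove an $n^{1/s}$ trade-off for deterministically recovering one element from the support of a vector. We know of no earlier lower bound for a constant number of root defects whose exponent exceeds the $1/s$ given by a path.

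Searching an acyclic graph also arises in locating regressions in version histories [5, 8], and in partial order multiway search [13], where queries come in batches. In those models a query concerns one vertex, so an antichain is already hard. An installation can test any set of packages together with its prerequisites, and our lower bounds must withstand all such tests.

Several of our tools are borrowed. Sampling the defects that are not yet explained, as in Lemma 3, follows the spirit of Clarkson's method [6]. The parabolas of Section 5 were suggested by the use of directions in convex position to obtain unique paths, as in Coppersmith and Elkin [7]. Lemma 5 can be seen as a polynomial-size counterpart of the principle that large intersecting families are governed by few coordinates, due to Dinur and Friedgut [11]. Its purpose resembles that of the short code of Barak et al. [3], although the construction is different. Passing to a largest popular set is a standard step in spreadness arguments [1]. Bounding the minimal members of a closed family through sunflowers goes back to Razborov [15].

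## 8 Discussion

We have determined, asymptotically in the number of rounds, the exponent of $n$ needed to find a constant number of root defects. Table 2 lists the results.

| Root defects | Rounds | Queries per round | Reference |
|---|---|---|---|
| $1$ | fixed $s$ | $\Theta(n^{1/s})$ | Observation 1 |
| $r$ | any $s$ | Upper: $O(r^3n^{2/(s+1)}\log^3n)$ | Theorem 1 |
| $3$ | fixed $s\ge2$ | Lower: $\Omega(n^{5/(5s-1)})$ | Theorem 2 |
| $2s$ | $s\ge s_0(\varepsilon)$ | Lower: $\Omega_\varepsilon(n^{(2-\varepsilon)/s}/s)$ | Theorem 3 |

*Table 2. Worst-case bounds when all dependencies are known and no conflicts exist.*

The exponent for an individual $s\ge2$ remains open. For two rounds it lies between $5/9$ and $2/3$. We also do not know whether two root defects are polynomially harder than one, or whether the constant $2$ can be approached with a number of root defects that does not grow with $s$.

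Finally, the hard repositories are deep and densely connected, and the threshold $s_0(\varepsilon)$ is large. It would be useful to identify properties of real dependency graphs that restore the exponent $1/s$.
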